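# On the Limits of FedProx with Adaptive Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedExProx combines local proximal steps with extrapolation at the server. On quadratic problems with condition number $\kappa$, well-chosen extrapolation parameters reduce the number of rounds from order $\kappa$ to order $\sqrt\kappa$, just as momentum does. We prove that no deterministic extrapolation rule achieves this on general smooth and strongly convex problems. Every such rule needs $\Omega(\kappa^{3/5}\log(1/\epsilon))$ rounds, even if it uses the entire history, receives exact proximal points and knows the solution. It follows from the same construction that gradient descent with arbitrary deterministic, adaptive, nonnegative step sizes has worst-case error $\Omega(K^{-5/3})$ on smooth convex functions. We also rule out full acceleration for extrapolated parallel projections on systems of linear inequalities. The main idea is to reverse the usual treatment of inexactness. We construct gradients of a quadratic with constant relative error which, along any trajectory of the method, are exact gradients of another smooth and strongly convex function.

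## 1 Introduction

In federated learning, clients train a common model while keeping their data private, and communication is usually the dominant cost. In FedProx (Li et al., 2020), each client computes a proximal point of its own objective and the server averages the results. FedExProx (Li et al., 2024) multiplies the averaged displacement by an extrapolation parameter. This device comes from projection methods for convex feasibility (Pierra, 1984; Combettes, 1997) and is also used in FedExP (Jhunjhunwala et al., 2023).

Much of the interest in extrapolation comes from adaptive rules, such as gradient diversity and the Polyak step size. Li and Richtárik (2024) analyzed constant extrapolation with inexact proximal points. In their experiments gradient diversity was faster, while a Polyak rule diverged, and they left the design of adaptive rules open.

This raises the question of how much the best adaptive rule can achieve. For quadratics, extrapolation can replace momentum entirely (Young, 1953). For general objectives, the classical lower bounds permit the same conclusion, because they do not distinguish between the two techniques. We show that there is a polynomial gap between them.

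### 1.1 Contributions

- We prove that every deterministic extrapolation rule needs $\Omega(\kappa^{3/5}\log(1/\epsilon))$ rounds under the assumptions of Li and Richtárik (2024). This holds with three clients, for every proximal step size and at every level of inexactness, including zero (Theorem 1).
- We obtain the same bound for gradient descent with adaptive step sizes, and the bound $\Omega(K^{-5/3})$ without strong convexity (Theorem 2). To our knowledge, these are the first polynomial improvements on the classical lower bounds that cover all deterministic adaptive rules.
- We prove a lower bound of order $\kappa^{0.51}$ for extrapolated parallel projections onto four polyhedra. Here the server may also change the proximal step size in every round (Theorem 3).
- We show how to generate relative errors online so that they remain consistent with an exact convex function (Theorem 4).

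**Table 1.** Rounds needed with exact proximal points, omitting constants and the factor $\log(1/\epsilon)$.

| Server update | Lower bound | Upper bound |
|---|---|---|
| Constant extrapolation | $\kappa$ | $\kappa$ |
| Deterministic adaptive extrapolation, classical lower bound | $\kappa^{1/2}$ | $\kappa^{0.787}$ |
| **(NEW)** Deterministic adaptive extrapolation | $\kappa^{3/5}$ | $\kappa^{0.787}$ |
| Momentum | $\kappa^{1/2}$ | $\kappa^{1/2}$ |

### 1.2 Related work

Li et al. (2024) interpreted FedExProx as gradient descent on an average of Moreau envelopes. Anyszka et al. (2024) sharpened its guarantees for constant and adaptive extrapolation. Necoara et al. (2019) analyzed extrapolation in projection methods. The worst-case round complexities in these works are linear in a condition number.

Varying the step size can improve this dependence. The silver schedule of Altschuler and Parrilo (2023) has error $O(K^{-\log_2(1+\sqrt2)})$ on smooth convex functions, and their random step sizes achieve full acceleration on separable functions (Altschuler and Parrilo, 2024). Slow examples are known for particular adaptive rules, including steepest descent (Pronzato et al., 2006) and the Polyak step size (He et al., 2025). Other adaptive rules converge doubly exponentially on quadratics of fixed dimension (Gu, 2026).

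We also recall a line of work, beginning with Ma and Chen (2026), on lower bounds for schedules fixed in advance. We cite it from memory and use none of its results. Its exponents can exceed ours, but its instances are built from the whole schedule, which is unavailable when the steps depend on the instance. We credit it with the idea, used in Theorem 3, of placing one-sided constraints at long steps.

Our proofs use a resisting oracle (Nemirovski and Yudin, 1983) and the interpolation theorem of Taylor et al. (2017). Vasin and Gasnikov (2026) used potential theory to show that a fixed relative gradient error prevents full acceleration. Our Lemma 1 is a calculation of the same kind. The new ingredient is that, against a method without momentum, an exact oracle can have this effect.

## 2 Mathematical background

We consider

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).$$

For $\gamma>0$, the Moreau envelope of $f_i$ is

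$$M^\gamma_{f_i}(x):=\min_z\Big\{f_i(z)+\frac1{2\gamma}\|z-x\|^2\Big\},$$

and $\operatorname{prox}_{\gamma f_i}(x)$ is the minimizing point. For convex $f_i$,

$$\gamma\nabla M^\gamma_{f_i}(x)=x-\operatorname{prox}_{\gamma f_i}(x).\tag{1}$$

We write $M^\gamma:=\frac1n\sum_iM^\gamma_{f_i}$ and denote its smoothness constant by $L_\gamma$.

**Assumption 1 (Individual convexity and smoothness).** Each $f_i$ is convex and $L$-smooth.

**Assumption 2 (Interpolation regime).** The functions $f_i$ have a common minimizer $x_\star$.

**Assumption 3 (Global strong convexity).** The function $f$ is $\mu$-strongly convex. We set $\kappa:=L/\mu$.

**Algorithm 1 (FedExProx with adaptive extrapolation).** For $k=0,\dots,K-1$:

1. The server broadcasts $x_k$.
2. Client $i$ returns $\operatorname{prox}_{\gamma f_i}(x_k)$ and $M^\gamma_{f_i}(x_k)$.
3. The server chooses $\alpha_k$ and sets
$$x_{k+1}=x_k+\alpha_k\Big(\frac1n\sum_{i=1}^n\operatorname{prox}_{\gamma f_i}(x_k)-x_k\Big).$$

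**Definition 1 (Extrapolation rule).** An extrapolation rule chooses $\alpha_k\ge0$ as an arbitrary deterministic function of all iterates and messages from rounds $0,\dots,k$. It may also use $n,d,K,\gamma,L,\mu$ and the values $\inf f_i$.

This includes all fixed schedules, the gradient diversity and Polyak rules, the FedExP rule and the Barzilai–Borwein rule.

## 3 Lower bound under strong convexity

**Theorem 1.** There are absolute constants $C,\kappa_0$ with the following property. Let $L/\mu=\kappa\ge\kappa_0$, $\gamma>0$ and $K\ge1$. For every extrapolation rule, there are three functions satisfying Assumptions 1–3 and a point $x_0\ne x_\star$ for which Algorithm 1 satisfies

$$\|x_k-x_\star\|^2\ge \exp\big(-Ck\,\kappa^{-3/5}\big)\,\|x_0-x_\star\|^2,\qquad 0\le k\le K.$$

This remains true if the rule is given $L_\gamma$ and $x_\star$.

Exact proximal points satisfy both the absolute and the relative approximation criteria of Li and Richtárik (2024). The theorem therefore applies to inexact FedExProx at every tolerance.

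For comparison, $M^\gamma$ is convex, has $L_\gamma\le L/(1+\gamma L)$, and has quadratic growth with constant $\mu/(1+\gamma L)$ (Li et al., 2024). Restarting Nesterov's method on $M^\gamma$ takes $O(\sqrt\kappa\log(1/\epsilon))$ rounds with the same messages. Restarting the silver schedule gives the bound $\kappa^{0.787}$ in Table 1.

Theorem 1 follows from a result about gradient descent.

**Theorem 2.** There are absolute constants $C,\sigma_0>0$ with the following property. Let $0<\sigma\le\sigma_0$ and $K\ge1$. Consider the iteration $x_{k+1}=x_k-h_k\nabla F(x_k)$, where $h_k\ge0$ is any deterministic function of $(x_j,F(x_j),\nabla F(x_j))_{j\le k}$. There are a $\sigma$-strongly convex, $(1+\sigma)$-smooth function $F$ with $\min F=F(0)=0$ and a unit vector $x_0$ such that

$$\|x_k\|^2\ge\exp\big(-Ck\,\sigma^{3/5}\big),\qquad 0\le k\le K.$$

The point $x_0$ and the dimension $d=O(K\sigma^{-3/5}\log(1/\sigma))$ depend only on $\sigma$ and $K$.

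Take $\sigma=\sigma_0K^{-5/3}$, use $F(x)\ge\frac\sigma2\|x\|^2$, and rescale. For every such rule we obtain an $L$-smooth convex function with

$$\min_{k\le K}F(x_k)-F(x_\star)\ \ge\ c\,\frac{L\|x_0-x_\star\|^2}{K^{5/3}},$$

where $c>0$ is absolute. With momentum the error is $O(K^{-2})$ (Nesterov, 2004).

## 4 Lower bound for parallel projections

Extrapolation was first used in the iteration

$$x_{k+1}=x_k+h_k\Big(\frac1n\sum_{i=1}^n\Pi_{\mathcal X_i}(x_k)-x_k\Big),\tag{2}$$

which seeks a point of $\mathcal X=\bigcap_i\mathcal X_i$. Its condition number is the constant $\kappa$ in the linear regularity inequality

$$\operatorname{dist}^2(x,\mathcal X)\le\frac\kappa n\sum_{i=1}^n\operatorname{dist}^2(x,\mathcal X_i)\qquad\text{for all }x.\tag{3}$$

**Theorem 3.** Let $\kappa\ge100$ and $K\ge1$. Let $h_k\ge0$ be any deterministic function of the iterates and projections from rounds $0,\dots,k$. There are four polyhedra satisfying (3) and a point $x_0\notin\mathcal X$ for which (2) satisfies

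$$\operatorname{dist}^2(x_k,\mathcal X)\ge\frac1{25}\exp\big(-Ck\,\kappa^{-0.51}\big)\operatorname{dist}^2(x_0,\mathcal X),\qquad 0\le k\le K,$$

where $C$ is absolute.

For $f_i=\frac L2\operatorname{dist}^2(\cdot,\mathcal X_i)$, the proximal displacement is $\gamma L/(1+\gamma L)$ times the projection displacement. Theorem 3 therefore also covers FedExProx when both $\gamma_k$ and $\alpha_k$ are adaptive. In this case quadratic growth replaces Assumption 3.

## 5 Realizing inexactness by an exact function

The gradient of $\frac12\|x\|^2$ is $x$. Suppose that an oracle returns $g=x-\nu$ instead, with $\nu\perp g$ and $\|\nu\|^2=\frac14\|x\|^2$. This is a relative error of the type studied by Li and Richtárik (2024), with $\varepsilon_2=\frac14$. A step of length $t$ multiplies $\|x\|^2$ by

$$q(t):=\frac14+\frac34(1-t)^2=\Big|1-\frac{\sqrt3}2e^{i\pi/6}\,t\Big|^2.$$

The error acts like a complex eigenvalue, which no real step size can cancel. Its argument $\pi/6$ produces the exponent $3/5$.

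The next theorem says that such errors can be chosen to satisfy all the inequalities required of exact gradients.

**Theorem 4.** There are absolute constants $c_0,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let $x_0\in\mathbb R^{2K+3}$ be a unit vector. There is a strategy that chooses $g_k$ before the step $t_k\ge0$ is revealed, such that the points $x_{k+1}=x_k-t_kg_k$ satisfy

$$\|x_{k+1}\|^2\ge(1-4\delta^2)\,q(t_k)\,\|x_k\|^2.\tag{4}$$

Moreover, with $x_\star=g_\star=0$, all $j,k\in\{0,\dots,K,\star\}$ satisfy

$$D(j,k):=\tfrac12\|x_j\|^2-\tfrac12\|x_k\|^2-\langle g_k,x_j-x_k\rangle\ge c_0\big(\|x_j-x_k\|^2+\delta^2\|g_j-g_k\|^2\big).\tag{5}$$

During short steps, the strategy keeps the error almost orthogonal to the recent gradients. After a long step, it turns the error toward an unused direction. A trajectory that overshoots and later returns to an earlier scale has then lost too much correlation with its past to violate convexity.

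## 6 Conclusions

### 6.1 Limitations

We do not determine the optimal exponent, which lies between $3/5$ and $0.787$. The instance depends on the rule, so our theorems do not bound the expected error of randomized rules. They concern the iterates and do not cover averaged outputs, negative steps or additional line-search queries. The dimension grows with $K$.

### 6.2 Future work

The main remaining questions are whether an adaptive rule can beat the silver exponent, and whether randomized extrapolation can achieve full acceleration on general convex problems.

## A Notations

We write $\hat y=y/\|y\|$. The symbols $c$, $C$ and $O(\cdot)$ denote or hide positive absolute constants, and $\delta_0$ is taken sufficiently small throughout. A *fresh* vector is a unit vector orthogonal to all vectors constructed so far, including the current iterate.

## B Facts and lemmas

**Fact 1 (Smooth convex interpolation; Taylor et al., 2017).** Suppose that finitely many triples $(x_j,s_j,\Psi_j)$ satisfy

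$$\Psi_j-\Psi_k-\langle s_k,x_j-x_k\rangle\ge\tfrac12\|s_j-s_k\|^2\qquad\text{for all }j,k.$$

Then some convex, $1$-smooth function $\Psi$ has $\Psi(x_j)=\Psi_j$ and $\nabla\Psi(x_j)=s_j$ for all $j$.

**Fact 2.** For $0<\beta<1$ and $|\arg z|<\pi$,

$$\int_0^\infty\log|1+tz|\;t^{-1-\beta}\,dt=\frac{\pi\operatorname{Re}z^\beta}{\beta\sin\pi\beta}.$$

This follows from integration by parts, Euler's beta integral and analytic continuation in $z$.

**Lemma 1 (Averaging over scales).** Let $0<\beta<1$. Suppose that $\psi:[0,\infty)\to\mathbb R$ satisfies the following conditions:

- $\psi(0)=0$, and $|\psi(t)-\psi(t')|\le H|\log(t/t')|$ for $t,t'>0$;
- for some $t_*$, we have $\psi\le0$ on $[0,t_*]$ and $\psi\ge0$ on $[t_*,\infty)$;
- $\int_0^\infty\psi(t)\,t^{-1-\beta}dt\ge0$.

Let $0<m\le M$ and $\eta=(m/M)^\beta$. There is a random variable $\Lambda\in[m,M]$, taking at most $1+\eta^{-1}\log(M/m)$ values, such that

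$$\mathbb E\,\psi(h\Lambda)\ge-H(1+1/\beta)\,\eta\quad\text{for all }h\ge0,\qquad\mathbb E\Lambda\le\frac{M\eta}{1-\beta}.$$

## C Construction of the errors

We now define the strategy of Theorem 4. It maintains a unit vector $w$ and returns

$$g=x-aw,\qquad a:=\langle x,w\rangle.$$

Thus $g\perp w$. We write $r=\|x\|$ and use primes for values after a step. A step is *short* if $t<1$ and *long* otherwise. Time is divided into phases, and each phase into blocks.

**Starting a phase.** At time $0$ and after each long step, set $w=\frac12\hat x+\frac{\sqrt3}2\xi$ with $\xi$ fresh. Then start a block.

**Starting a block.** Choose a fresh $\xi'$ and let $E=\operatorname{span}(w,\xi')$, oriented from $w$ toward $\xi'$.

**After a short step.** The new point is $x'=(1-t)x+taw$. Rotate $w$ forward in $E$, stopping as soon as one of the following holds:

1. the angle turned is $t/\delta$;
2. $\langle x',w\rangle=(1-t)a$;
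3. $\langle x',w\rangle=r'/2$.

If condition 3 holds, start a new block.

Before the rotation, $\langle x',w\rangle=a$ and $r'\le r$. By induction, $a\ge r/2>0$ at all times, with equality at the start of a block. At most two fresh vectors are used at each time.

Write the projection of $x$ on $E$ as $aw-bw^\perp$, where $w^\perp$ is $w$ turned forward by a right angle. At the start of a block, $b=0$. A short step with rotation angle $\Delta$ gives, before any change of block,

$$a'=a\cos\Delta-(1-t)b\sin\Delta,\qquad b'=a\sin\Delta+(1-t)b\cos\Delta.\tag{6}$$

Since $a'\ge r'/2\ge a/2$, induction gives $b\ge0$ and $\Delta\le\pi/3$. Consequently,

$$(1-t)a\le a'\le a,\qquad a'^2+b'^2=a^2+(1-t)^2b^2,\qquad b'\ge(1-t)b.\tag{7}$$

For times $j\le l$ in one phase, define

$$p_{jl}:=\prod_{i=j}^{l-1}(1-t_i),\qquad u_{jl}:=-a_l\langle g_j,w_l\rangle.$$

The update gives the identities

$$a_l\langle x_j,w_l\rangle=a_l^2-\sum_{i=j}^{l-1}t_iu_{il},\tag{8}$$

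$$x_l=p_{jl}\,x_j+\sum_{i=j}^{l-1}t_i\,p_{i+1,l}\,a_iw_i.\tag{9}$$

The right side of (9) is a convex combination of $x_j$ and the vectors $a_iw_i$.

**Lemma 2 (Blocks).** At all times, $b\le7\delta a$ and $\frac14\le a^2/r^2\le\frac14+3\delta^2$. The steps of a block, excluding the one that ends it, have total length at most $28\delta^2$.

In particular, $a^2\le\frac38\|g\|^2$ and $\frac12r^2\le\|g\|^2\le\frac34r^2$.

**Lemma 3 (Correlations within a phase).** For $i\le l$ in one phase,

$$0\le u_{il}\le\min\Big\{28\delta\,a_l^2,\ a_i^2\,\frac{1-p_{il}}{p_{il}}\Big\}.$$

Moreover, $\langle x_i,w_l\rangle$ is nonnegative and nonincreasing in $l$.

For vectors $y_j$ and $y'_k$ belonging to times $j\le k$, define the weighted cosine

$$\chi(y_j,y'_k):=\langle\hat y_j,\hat y'_k\rangle\,(r_j/r_k)^{1/15}.$$

**Lemma 4 (Loss of correlation).** Let $j\le l$ be in one phase, and let $s$ be the start of the next phase. Then

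$$\chi(x_j,x_l)\in[0,\,1.01],\qquad\chi(x_j,g_l)\in[0,\,0.99],$$

$$\chi(g_j,x_s)\in[-0.925,\,0.01],\qquad\chi(x_j,x_s)\in[-0.88,\,0.53].$$

## D Proof of theorems and lemmas

### D.1 Proof of Lemma 1

Let $Z\ge m$ satisfy $\mathbb P(Z>z)=(m/z)^\beta$ for $z\ge m$. For $h>0$,

$$\mathbb E\,\psi(hZ)=\beta(hm)^\beta\int_{hm}^\infty\psi(t)\,t^{-1-\beta}dt\ge0.$$

Indeed, if $hm\ge t_*$, the integrand is nonnegative. Otherwise we have removed a nonpositive part from a nonnegative integral.

Let $\Lambda$ be $\min\{Z,M\}$ rounded down to the grid $\{me^{j\eta}:j\ge0\}$. Then

$$\mathbb E\log(Z/\Lambda)\le\eta+\mathbb E\log^+(Z/M)=\eta+\eta/\beta,$$

which proves the first claim. Finally, $\mathbb E\Lambda\le\int_0^M(m/z)^\beta dz=M\eta/(1-\beta)$. ∎

### D.2 Proof of Lemma 2

Consider the steps of a block after which it is still open. Each is stopped by condition 1 or 2, and we assign it one such type. We ignore steps with $t=0$ and put $z=b/a$.

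For a step of type 1, $\Delta=t/\delta\le\pi/3$. By (6) and (7),

$$(1-\cos\Delta)+(1-t)z\sin\Delta\le t.$$

Using $1-\cos\Delta\ge\Delta^2/3$ and $\sin\Delta\ge2\Delta/\pi$, we get $t\le3\delta^2$ and $z\le2\delta$. Also, by (6),

$$z'\ge(1-t)z+\tan\Delta\ge z+\frac t{2\delta}.$$

For a step of type 2, (7) gives

$$z'^2=z^2+(1-t)^{-2}-1\ge z^2+2t.\tag{10}$$

Thus $z$ is nondecreasing. Since $z\le2\delta$ before the last step of type 1, steps of this type have total length at most $4\delta^2+3\delta^2=7\delta^2$.

Let $a_0$ be the value of $a$ at the start of the block, and let $p$ be the product of the factors $1-t$ since then. Steps of type 2 multiply $a$ by $1-t$, and steps of type 1 do not increase it. Hence $pa_0\ge(1-7\delta^2)a$. The component of $x$ orthogonal to $E$ has squared norm $3p^2a_0^2$, so

$$4a^2\ge r^2=a^2+b^2+3p^2a_0^2\ge b^2+(4-42\delta^2)a^2.$$

This gives $z^2\le42\delta^2$ and the bound on $a^2/r^2$. By (10), steps of type 2 have total length at most $21\delta^2$. ∎

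### D.3 Proof of Lemma 3

The case $i=l$ is immediate. Otherwise, let $s$ be the smaller of $l$ and the first block start after $i$. Let $\Theta$ be the angle turned between times $i$ and $s$.

By Lemma 2, the total rotation in any block is at most $\pi/3+28\delta<\pi/2$. Each later block rotates toward a fresh vector. Therefore $w_l=\rho w_s+\xi$, where $\xi$ is orthogonal to $w_s$, to $x_s$ and to all earlier vectors. The coefficient $\rho\in[0,1]$ is a product of cosines and is nonincreasing in $l$. It follows that

$$u_{il}=a_l\,\rho\,b_i\sin\Theta\ge0,\qquad\langle x_i,w_l\rangle=\rho\,(a_i\cos\Theta-b_i\sin\Theta).$$

Since $b_i\le7\delta a_i$, the second expression is nonnegative and nonincreasing in $l$.

By (8) and $u\ge0$, we have $a_s\rho=\langle x_s,w_l\rangle\le a_l$. Also $a_s\ge a_{s-1}/2\ge a_i/4$, by (7) and Lemma 2. Hence $u_{il}\le a_l^2b_i/a_s\le28\delta a_l^2$.

For $i\le j<s$, (6) and (7) give

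$$a_j-a_{j+1}\ge(1-t_j)b_j\sin\Delta_j\ge p_{is}\,b_i\sin\Delta_j.$$

Summing yields $p_{is}b_i\sin\Theta\le a_i-a_s\le a_i(1-p_{is})$. The remaining bound follows from $a_l\le a_i$ and $p_{il}\le p_{is}$. ∎

### D.4 Proof of Lemma 4

Normalize $r_j=1$, and put $v_l=r_l^{2/3}\in(0,1]$.

**Estimates within the phase.** A short step satisfies

$$(1-t/2)^3\le q(t)\le r'^2/r^2\le1-t/2.$$

Therefore

$$v_{l+1}\ge(1-t_l/2)v_l,\qquad p_{jl}\le v_l^2,\qquad\sum_{i=j}^{l-1}t_i\le6\log(1/v_l).\tag{11}$$

The function $\Phi(v)=\frac32v^2-\frac12v^3$ is increasing on $[0,1]$, and

$$\Phi\big((1-t/2)v\big)-(1-t)\Phi(v)-\tfrac t4v^3=\tfrac38t^2(v^2-v^3)+\tfrac1{16}t^3v^3\ge0.$$

Induction on $l$ now gives

$$p_{jl}+\frac14\sum_{i=j}^{l-1}t_i\,p_{i+1,l}\,v_i^3\le\Phi(v_l).\tag{12}$$

Write $v=v_l$, and set

$$A=\tfrac{\sqrt3}2\sqrt v\,(2-v)\le1,\qquad B=\tfrac12v^{3/2}.$$

By Lemma 2, $a_l=B(1+O(\delta))$ and $\|g_l\|=\sqrt3B(1+O(\delta))$. Equations (8) and (11), with Lemma 3, give

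$$\langle x_j,w_l\rangle=B+O(\delta\sqrt v).\tag{13}$$

Take the inner product of (9) with $x_j$. The numbers $a_i\langle x_j,w_i\rangle$ are nonnegative, nonincreasing and at most $a_i^2$. Using (12), we obtain

$$0\le a_l\langle x_j,w_l\rangle\le\langle x_j,x_l\rangle\le\Phi(v)+O(\delta v^2).\tag{14}$$

Subtracting $a_l\langle x_j,w_l\rangle$ and dividing by $\|g_l\|$ gives

$$0\le\langle x_j,\hat g_l\rangle\le A+O(\delta\sqrt v).\tag{15}$$

Next take the inner product of (9) with $g_j$. Lemma 3 and (12) give $\langle g_j,g_l\rangle=p_{jl}\|g_j\|^2+O(\delta v^2)$. Hence

$$\langle\hat g_j,w_l\rangle=O(\delta\sqrt v),\qquad\langle\hat g_j,\hat g_l\rangle=p_{jl}v^{-3/2}+O(\delta\sqrt v),\tag{16}$$

where $0\le p_{jl}v^{-3/2}\le\sqrt v$.

**The first two bounds.** The weight in $\chi$ is $v^{-1/10}$. By (14) and (15), both quantities are nonnegative and, up to $O(\delta)$,

$$\chi(x_j,x_l)\le\tfrac12v^{2/5}(3-v)<1.008,\qquad\chi(x_j,g_l)\le\tfrac{\sqrt3}2v^{2/5}(2-v)<0.9895.$$

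The two maxima are attained at $v=6/7$ and $v=4/7$.

**The last two bounds.** Let $l=s-1$. Since $t_l\ge1$,

$$\hat x_s=\sin\theta\;w_l-\cos\theta\;\hat g_l,\qquad\sin\theta=a_l/r_s,\qquad\theta\in(0,\pi/2].$$

Put $z=\sin\theta/B$. The weight in $\chi$ is at most $z^{1/15}\le2v^{-1/10}$. Thus the errors in (13), (15) and (16) contribute $O(\delta)$, which we omit below.

By (16), $\chi(g_j,x_s)\le0$ and

$$-\chi(g_j,x_s)\le v^{2/5}\cos\theta\,(2\sin\theta)^{1/15}\le\frac{\sqrt{15}}4\,2^{-1/15}<0.9246.$$

By (13) and (15),

$$\chi(x_j,x_s)\le B^2z^{16/15}\le B^{14/15}<0.524,$$

$$-\chi(x_j,x_s)\le\big(A\sqrt{1-B^2z^2}-B^2z\big)_+\,z^{1/15}.$$

Since $A\le1$ and $z+z^2/2\ge\frac32z^{4/3}$,

$$A\sqrt{1-B^2z^2}-B^2z\le A\sqrt{1-B^2z^2}\,(1-B^2z)\le A\exp\big(-\tfrac32B^2z^{4/3}\big).$$

Maximize over $y=z^{4/3}$, using $\sup_{y>0}y^{1/20}e^{-\tau y}=(20e\tau)^{-1/20}$. This gives

$$-\chi(x_j,x_s)\le\frac{\sqrt3}2\,(7.5e)^{-1/20}\,v^{7/20}(2-v)<0.877,$$

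with the maximum at $v=14/27$. In each of the four bounds, the remaining margin absorbs $O(\delta)$. ∎

### D.5 Proof of Theorem 4

Inequality (4) follows from $r'^2=a^2+(1-t)^2\|g\|^2$ and Lemma 2. We verify (5) for three kinds of pairs.

**Two times in one phase.** Let $j<k$, $p=p_{jk}$ and $G_i=\|g_i\|^2$. By (9) and Lemma 3,

$$\langle g_j,x_j-x_k\rangle\ge(1-p)G_j,\qquad\text{so}\qquad\|x_j-x_k\|^2\ge(1-p)^2G_j.\tag{17}$$

We first bound

$$D(j,k)=\tfrac12\|x_j-x_k\|^2-\sum_{i=j}^{k-1}t_iu_{ik}.$$

Suppose that $p\ge0.9$. Since $\sum t_i\le(1-p)/p$, Lemma 3 bounds the sum by

$$a_j^2(1-p)^2/p^2\le0.47\,(1-p)^2G_j.$$

If $p<0.9$, the sum is at most $28\delta\sum t_iG_i\le28\delta r_j^2$, because $r_i^2-r_{i+1}^2=t_i(2-t_i)G_i$. In both cases, (17) gives $D(j,k)\ge c(1-p)^2r_j^2$.

For the reverse order, put $\tau_i=t_i(2-t_i)$. By (7),

$$G_{i+1}=(1-\tau_i)G_i+a_i^2-a_{i+1}^2\le(1-\tau_i)G_i+\tau_ia_i^2\le\big(1-\tfrac58\tau_i\big)G_i.$$

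Since $1-\frac58\tau_i\ge(1-t_i)^{5/4}$, it follows that

$$r_j^2-r_k^2=\sum_{i=j}^{k-1}\tau_iG_i\le\tfrac85G_j\Big(1-\prod_{i=j}^{k-1}\big(1-\tfrac58\tau_i\big)\Big)\le\tfrac85G_j\big(1-p^{5/4}\big).$$

Together with (17), this yields

$$D(k,j)\ge G_j\Big(1-p-\tfrac45\big(1-p^{5/4}\big)\Big)=G_j\int_p^1(1-y^{1/4})\,dy\ge\tfrac18(1-p)^2G_j.$$

It remains to bound the right side of (5). Equation (9) gives $\|x_j-x_k\|\le2(1-p)r_j$. Stopping condition 1 gives

$$\|w_j-w_k\|\le\min\Big\{2,\ \frac1\delta\sum_{i=j}^{k-1}t_i\Big\}\le\frac{2(1-p)}\delta.$$

Since $g=(I-ww^\top)x$, we have $\delta\|g_j-g_k\|\le C(1-p)r_j$. This proves (5) in both orders.

**Two times in different phases.** Let $s$ be the start of a phase. Every iterate and gradient from time $s$ onward is a multiple of $x_s$ plus a combination of fresh vectors chosen at time $s$ or later. Thus, for $j<s\le k$,

$$\chi(y_j,y'_k)=\chi(y_j,x_s)\,\chi(x_s,y'_k).$$

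Apply this at every phase start between $j$ and $k$. A nonempty product of numbers in $[-0.88,0.53]$ lies in $[-0.88,0.88^2]$. Lemma 4 therefore gives

$$\chi(g_j,x_k)\le0.925\cdot0.88\cdot1.01<0.823,\qquad\chi(x_j,g_k)\le0.88^2\cdot0.99<0.77.$$

Put $R=r_j^{14/15}r_k^{16/15}$. Since $\|g\|\le\frac{\sqrt3}2r$,

$$\langle g_j,x_k\rangle\le0.713\,R,\qquad\langle x_j,g_k\rangle\le0.667\,R.$$

Using $\langle g,x\rangle=\|g\|^2\ge(\frac34-3\delta^2)r^2$, we obtain

$$D(k,j)\ge\big(\tfrac14-3\delta^2\big)r_j^2+\tfrac12r_k^2-0.713\,R,$$

$$D(j,k)\ge\tfrac12r_j^2+\big(\tfrac14-3\delta^2\big)r_k^2-0.667\,R.$$

The weighted arithmetic–geometric mean inequality gives

$$\tfrac14r_j^2+\tfrac12r_k^2\ge\big(\tfrac{15}{28}\big)^{7/15}\big(\tfrac{15}{16}\big)^{8/15}R>0.72\,R,$$

$$\tfrac12r_j^2+\tfrac14r_k^2\ge\big(\tfrac{15}{14}\big)^{7/15}\big(\tfrac{15}{32}\big)^{8/15}R>0.68\,R.$$

Hence both $D(j,k)$ and $D(k,j)$ are at least $c(r_j^2+r_k^2)$, which implies (5).

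**Pairs containing the minimizer.** We have $D(j,\star)=\frac12r_j^2$ and $D(\star,j)=\|g_j\|^2-\frac12r_j^2\ge\frac15r_j^2$. These also imply (5). ∎

### D.6 Proof of Theorem 2

**Choosing the scales.** Let $\psi=\log q$ and $\beta=3/5$. The function $t\psi'(t)$ is bounded, and $\psi$ is nonpositive on $[0,2]$ and nonnegative afterward. Moreover, $q(t)=|1+tz|^2$ for $z=\frac{\sqrt3}2e^{5\pi i/6}$, and $\operatorname{Re}z^{3/5}=0$. By Fact 2, the integral in Lemma 1 vanishes.

Apply that lemma with $m=\sigma/c_0^2$ and $M=\delta_0^2$. Choose $\sigma_0\le\frac12$ so small that $m\le M$. Write $\omega_\lambda=\mathbb P(\Lambda=\lambda)$.

**Answering the queries.** For each value $\lambda$ of $\Lambda$, run the strategy of Theorem 4 in a separate space, with $\delta=\sqrt\lambda$. At the point $x_k=(\sqrt{\omega_\lambda}\,x_k^\lambda)_\lambda$, report the value and gradient

$$F_k=\frac{c_0}2\sum_\lambda\lambda\omega_\lambda\|x_k^\lambda\|^2,\qquad s_k=\big(c_0\lambda\sqrt{\omega_\lambda}\,g_k^\lambda\big)_\lambda.$$

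The rule then chooses $h_k$, and copy $\lambda$ receives the step $t_k=c_0\lambda h_k$.

**Constructing the function.** Add the triple $(x_\star,s_\star,F_\star)=(0,0,0)$. Multiplying (5) by $c_0\lambda\omega_\lambda$ and summing gives

$$F_j-F_k-\langle s_k,x_j-x_k\rangle\ge\sigma\|x_j-x_k\|^2+\|s_j-s_k\|^2.$$

Replace $F_j$ by $F_j-\frac\sigma2\|x_j\|^2$ and $s_j$ by $s_j-\sigma x_j$. The new left side is at least

$$\tfrac\sigma2\|x_j-x_k\|^2+\|s_j-s_k\|^2\ge\tfrac12\|(s_j-\sigma x_j)-(s_k-\sigma x_k)\|^2.$$

By Fact 1, there is a convex, $1$-smooth $\Psi$ such that $F=\Psi+\frac\sigma2\|\cdot\|^2$ agrees with all reported data. In particular, $\Psi(0)=0$ and $\nabla\Psi(0)=0$. Since the rule is deterministic, running it on $F$ reproduces the same trajectory.

**Bounding the progress.** Jensen's inequality, (4) and Lemma 1 give

$$\log\|x_k\|^2\ge\mathbb E\log\|x_k^\Lambda\|^2\ge\sum_{j<k}\big(\mathbb E\,\psi(c_0h_j\Lambda)-8\,\mathbb E\Lambda\big)\ge-Ck\,\sigma^{3/5}.$$

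The bound on the dimension follows from the number of values of $\Lambda$. ∎

### D.7 Proof of Theorem 1

Put $\sigma=3/\kappa$ and $\ell=\gamma L/(1+\gamma L)$. Let $\Psi$ be any convex, $1$-smooth function with $\min\Psi=\Psi(0)=0$. Define $\phi$ through convex conjugates by

$$(\gamma\phi)^*=(\ell\Psi)^*-\tfrac12\|\cdot\|^2.$$

The right side is proper, closed and strongly convex with constant $1/\ell-1=1/(\gamma L)$. Thus $\phi$ is convex and $L$-smooth. It satisfies $\gamma M^\gamma_\phi=\ell\Psi$, so $\min\phi=\phi(0)=0$.

On pairs $(x,y)$, define

$$f_{1,2}(x,y)=\frac L2\Big\|\sqrt{\sigma/2}\;x\pm\sqrt{1-\sigma/2}\;y\Big\|^2,\qquad f_3(x,y)=\phi(x).$$

These functions are convex and $L$-smooth, and each attains its minimum $0$ at the origin. Their average is strongly convex with constant $L\sigma/3=\mu$. The first two are $L/2$ times squared distances to subspaces. Hence, with $F=\Psi+\frac\sigma2\|\cdot\|^2$,

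$$\gamma M^\gamma(x,y)=\frac\ell3\Big(F(x)+(1-\sigma/2)\|y\|^2\Big).$$

In particular, $\gamma L_\gamma=\ell(2-\sigma)/3$ does not depend on $\Psi$.

Start with $y_0=0$. By (1), all iterates have $y_k=0$, and $x_k$ follows gradient descent on $F$ with $h_k=\ell\alpha_k/3$. Every client message is determined by $x_k$, $F(x_k)$ and $\nabla F(x_k)$. The extrapolation rule therefore induces a step size rule that does not otherwise depend on $\Psi$. Apply Theorem 2 to this rule. ∎

### D.8 Proof of Theorem 3

**One chain of constraints.** Let $w_j=\frac45e_j-\frac35e_{j+1}$, where the $e_j$ are orthonormal, and put $\rho=\frac{12}{25}$. Consecutive vectors $w_j$ have inner product $-\rho$, and all other distinct pairs are orthogonal. Their Gram matrix is therefore at least $(1-2\rho)I=I/25$.

Start at $x_0=0$ with the constraint $\langle w_1,x\rangle\le b_1:=-1$. When constraints $1,\dots,J$ are present, consider the update

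$$x'=x-t\sum_{j\le J}\big(\langle w_j,x\rangle-b_j\big)_+w_j.\tag{18}$$

Let $V>0$ be the violation of constraint $J$, and put $\bar t=1/(1+\rho)=25/37$.

- If $t\le\bar t$, add no constraint. Since distinct normals have nonpositive inner products, $V'\ge(1-t)V$.
- If $t>\bar t$, add constraint $J+1$ with $b_{J+1}=\langle w_{J+1},x\rangle$. Its violation at $x'$ is $\rho tV$.

In the second case, $\langle w_{J+1},\cdot\rangle$ has been nondecreasing along the trajectory. The new constraint thus holds at every earlier iterate and changes no earlier update. In both cases, the violation of the newest constraint satisfies

$$V'\ge\max\{1-t,\rho t\}\,V.\tag{19}$$

**Choosing the scales.** Let $\psi(t)=2\log\max\{1-t,\rho t\}$ and $\beta=0.51$. Integration by parts gives

$$\int_0^\infty\psi(t)\,t^{-1-\beta}dt=\frac{2\,\bar t^{-\beta}}\beta\Big(\frac1\beta-\sum_{j\ge1}\frac{\bar t^{\,j}}{j-\beta}\Big).$$

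The first five terms of the series sum to less than $1.901$. The remainder is at most $\bar t^{\,6}/(5.49(1-\bar t))<0.054$. Since $1/\beta>1.96$, the integral is positive. The other hypotheses of Lemma 1 hold with $t_*=1/\rho$ and $H=2/\rho$. Apply it with $m=50/\kappa$ and $M=\frac12$, and again write $\omega_\lambda=\mathbb P(\Lambda=\lambda)$.

**The four polyhedra.** For each value $\lambda$, use a separate chain scaled by $\sqrt{\omega_\lambda}$. Replace its $j$-th constraint by the pair

$$\sqrt\lambda\,\big(\langle w_j,x^\lambda\rangle-b_j^\lambda\big)\pm\sqrt{1-\lambda}\;y_j^\lambda\le0,\tag{20}$$

where $y_j^\lambda$ is a new coordinate. Assign these inequalities to four clients according to the sign and the parity of $j$.

Each client's normals are orthonormal, so its projection corrects each violation separately. Starting from the origin, iteration (2) therefore keeps $y=0$ and performs (18) in chain $\lambda$ with $t=\lambda h_k/2$. Constraints added later do not change earlier projections, so the final polyhedra reproduce the trajectory.

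For coefficient vectors $\xi^+,\xi^-$, the corresponding combination of the normals in (20) has squared norm at least

$$\tfrac\lambda{25}\|\xi^++\xi^-\|^2+(1-\lambda)\|\xi^+-\xi^-\|^2\ge\tfrac{2m}{25}\big(\|\xi^+\|^2+\|\xi^-\|^2\big).$$

Thus the normals are linearly independent. At any point, we can remove all violations while leaving the other constraint values unchanged. The required displacement has squared norm at most $\frac{25}{2m}$ times the sum of the squared violations. This proves (3) with $50/m=\kappa$.

**Bounding the progress.** Initially, only the first constraint of each chain is violated. The Gram bound for the $w_j$ shows that the initial squared distance to $\mathcal X$ is at most $25\sum_\lambda\omega_\lambda=25$.

Adding the two inequalities in (20) shows that every feasible point satisfies the original chain constraints. Let $V_k^\lambda$ be the newest violation in the unscaled chain $\lambda$ at time $k$. By Jensen's inequality, (19) and Lemma 1, the squared distance to $\mathcal X$ at time $k$ is at least

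$$\mathbb E\,(V_k^\Lambda)^2\ge\exp\Big(\sum_{j<k}\mathbb E\,\psi(h_j\Lambda/2)\Big)\ge\exp\big(-Ck\,\kappa^{-0.51}\big).$$

This proves the theorem. ∎
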